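\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\M}{\mathcal M}
\newcommand{\G}{\mathcal G}
\newcommand{\B}{\mathsf B}
\newcommand{\mom}{\mathbf m}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator{\Op}{Op}

\title[A sharp bandwidth threshold for empirical Laplacians]{A Sharp Bandwidth Threshold and a Noise-Induced Drift for Empirical Laplacians with Non-Even Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Laplacian eigenmaps are computed from the low eigenvectors of a random graph Laplacian, so one wants to know for which bandwidths these have the expected limit. We study this question for
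\begin{equation*}
D_{\epsilon,n}f(p)=\frac1{n\epsilon^{d+2}}\sum_{j=1}^nK\Bigl(p,\frac{\exp_p^{-1}X_j}{\epsilon}\Bigr)\bigl(f(X_j)-f(p)\bigr)
\end{equation*}
on a closed manifold of dimension $d\ge2$, where $K$ has vanishing first moment but need not be even. Pointwise convergence to an elliptic operator $\Delta_K$ requires $n\epsilon^{d+2}\to\infty$.

We prove that for a generic kernel, spectral convergence to $\Delta_K$ holds exactly when $n\epsilon^{d+1}\to\infty$. If $n\epsilon^{d+1}\to c\in(0,\infty)$, the limit is $\Delta_K+c^{-1}b_K\cdot\nabla$, where
\begin{equation*}
b_K=-\sum_{r\ge1}\frac1r\Bigl(\int K\Bigr)^{-r}\int t\,K(t)K^{*r}(t)\,dt .
\end{equation*}
If $n\epsilon^{d+1}\to0$, diffusion is replaced by transport along $b_K$. In contrast, when a symmetry of $K$ forces the first moment to vanish, convergence to $\Delta_K$ persists below this threshold. The results hold almost surely and in the uniform norm, provided $n\epsilon^d\gg\log n$ (or $\log^3n$ when $d=2$).
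\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

The eigenmap method of Belkin--Niyogi~\cite{BN03} represents a sample $X_1,\dots,X_n$ by a few eigenvectors of a graph Laplacian whose edges have length of order $\epsilon$. Early justifications, such as those of Gin\'e--Koltchinskii~\cite{GK06} and Belkin--Niyogi~\cite{BN08}, concern Gaussian weights and a fixed test function. Akwei--Rogers--Teplyaev~\cite{ART25} showed that for such results the kernel needs no symmetry. It may depend on the base point, and apart from integrability it is enough that
\begin{equation}\label{eq:cancel}
\int K(p,t)\,t\,dt=0.
\end{equation}
They identify a second order operator $\Delta_K$ and prove:
\begin{equation}\label{eq:ART}
\text{If }\epsilon_n\to0\text{ and }n\epsilon_n^{d+2}\to\infty\text{ then }D_{\epsilon_n,n}f(p)\overset{\text{prob}}\longrightarrow\Delta_Kf(p).
\end{equation}
Their central limit theorem shows that the exponent $d+2$ in~\eqref{eq:ART} is optimal. This does not determine the bandwidths for which eigenmaps converge, a problem discussed in~\cite[Section~2.2]{AAB24}.

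For symmetric edge weights much is known. Variational methods give convergence of eigenvalues and eigenvectors essentially down to the connectivity threshold $n\epsilon^d\asymp\log n$, see~\cite{GTGHS20,CGT22}, and on the largest cluster even below it~\cite{AV25}. A general kernel satisfying~\eqref{eq:cancel}, however, produces a directed graph. Its Laplacian has no variational characterization, and its invariant measure is not explicit. The limit theorems we know for directed graphs~\cite{THJ10,HSJ15,GNT22,DBK26} pass through pointwise convergence. For example, both~\cite{HSJ15} and the recent work~\cite{DBK26} assume $n\epsilon^{d+2}/\log n\to\infty$.

We show that for the kernels of~\cite{ART25} neither of these thresholds is the correct one in general. There is an explicit vector field $b_K$, independent of the sampling density and nonzero for generic $K$, for which
\begin{equation}\label{eq:three}
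\begin{aligned}
D_{\epsilon,n}&\longrightarrow\Delta_K&&\text{if }n\epsilon^{d+1}\to\infty,\\
D_{\epsilon,n}&\longrightarrow\Delta_K+c^{-1}b_K\cdot\nabla&&\text{if }n\epsilon^{d+1}\to c\in(0,\infty),\\
n\epsilon^{d+1}D_{\epsilon,n}&\longrightarrow b_K\cdot\nabla&&\text{if }n\epsilon^{d+1}\to0.
\end{aligned}
\end{equation}
This is Theorem~\ref{thm:main}. We note the following features.
\begin{itemize}
\item The first two limits include eigenvalues, eigenvectors in the uniform norm, and heat semigroups. They hold even where $D_{\epsilon,n}f(p)$ diverges.
\item The drift cannot be seen in the averaging operator $D_\epsilon=\E D_{\epsilon,n}$, which tends to $\Delta_K$ in all three regimes. It is created by the sampling noise.
\item If~\eqref{eq:cancel} is forced by a symmetry of the kernel, such as that of a regular simplex, then the limit is $\Delta_K$ in all three regimes. For $d\ge3$ this holds down to the connectivity threshold, although the random walk may be far from reversible (Theorem~\ref{thm:sym}).
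\end{itemize}

The exponent has a simple heuristic explanation. A vertex has about $N=n\epsilon^d$ neighbors. Each of them biases the steps of the random walk, and also changes where the walk spends its time. Both effects have mean zero, but they are correlated at order $1/N$. In $\epsilon^{-2}$ steps of length $\epsilon$ this produces a displacement of order $1/(N\epsilon)$.

Related effects are known for random walks in random environments on $\mathbb Z^d$. Sabot~\cite{Sab04} expanded the velocity at low disorder in the presence of a mean drift, and found a second order term involving the Green function. Bolthausen--Sznitman--Zeitouni~\cite{BSZ03} gave high-dimensional examples with zero mean drift and nonzero velocity. Theorem~\ref{thm:sym} is a relative of the invariance principles of Bricmont--Kupiainen~\cite{BK91} and Sznitman--Zeitouni~\cite{SZ06} for stationary isotropic environments. Those works allow fixed small disorder and must control traps, which do not occur in our range of degrees. On the other hand, our environment is neither stationary nor isotropic.

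In Section~\ref{sec:limits} we state the results and reduce them to a local statement. In Section~\ref{sec:scales} we eliminate length scales one at a time, in the spirit of the renormalization schemes of~\cite{Kup16,Duc21}. Section~\ref{sec:prob} estimates the resulting effective operator. Its fluctuations are controlled through its sensitivity to the sample, an idea familiar from stochastic homogenization~\cite{GO11}. Section~\ref{sec:correctors} identifies $b_K$ and proves a Lipschitz estimate of the type obtained for symmetric weights in~\cite{CGTL22}.

Unlike~\cite{ART25}, we assume that the kernel is Lipschitz and compactly supported and that there is no boundary. We do not determine the threshold for the exceptional kernels that have $b_K\equiv0$ but lack the symmetry.

\section{Limits of the empirical Laplacian}\label{sec:limits}

Let $\M$ be a smooth, compact, connected Riemannian manifold without boundary, of dimension $d\ge2$. Let $\{X_j\}$ be i.i.d.\ with a positive density $g\in C^2(\M)$. A kernel $K:T\M\to[0,\infty)$ is \emph{admissible} if it is Lipschitz and compactly supported, and each $K(p,\cdot)$ has positive mass and satisfies~\eqref{eq:cancel}. For $\epsilon=\epsilon_n$ define
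\begin{equation*}
D_nf(p)=D_{\epsilon,n}f(p)=\frac1{n\epsilon^{d+2}}\sum_{j=1}^nK\bigl(p,\epsilon^{-1}\exp_p^{-1}X_j\bigr)\bigl(f(X_j)-f(p)\bigr),
\end{equation*}
where only points near $p$ contribute. Our $K(p,t)$ corresponds to $K(-t)$ in~\cite{ART25}. The operator $D_n$ generates a Markov semigroup on $C(\M)$, and its restriction to the sample is the $n\times n$ graph Laplacian. We always assume
\begin{equation}\label{eq:band}
\epsilon_n\to0,\qquad \frac{n\epsilon_n^d}{\log n}\to\infty\ \text{ if }d\ge3,\qquad\frac{n\epsilon_n^2}{\log^3n}\to\infty\ \text{ if }d=2.
\end{equation}
The last two conditions are automatic if $n\epsilon_n^{d+1}$ is bounded below.

\begin{definition}\label{def:b}
Let $J\ge0$ be a compactly supported Lipschitz function on $\R^d$ with mass $m>0$ and zero first moment, and put $q=J/m$. Define
\begin{equation*}
b(J)=-\sum_{r=1}^\infty\frac1r\int t\,J(t)\,q^{*r}(t)\,dt.
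\end{equation*}
We call $J$ \emph{centered by symmetry} if no nonzero vector is fixed by all linear maps $\Sigma$ with $J\circ\Sigma=J$. For admissible $K$ set $b_K(p)=b(K(p,\cdot))$ and, as in~\cite{ART25},
\begin{equation*}
\Delta_Kf(p)=\int_{T_p\M}K(p,t)\Bigl(df(t)\,dg(t)+\frac{g(p)}2\nabla^2f(t,t)\Bigr)dt.
\end{equation*}
\end{definition}

The series converges. Indeed, $q$ is bounded below on some ball, so $\hat q(\theta)=\int e^{i\theta\cdot t}q(t)dt$ satisfies the first of the following bounds. The second follows by Fourier inversion:
\begin{equation}\label{eq:qhat}
1-|\hat q(\theta)|\ge c\min(1,|\theta|^2),\qquad\|q^{*r}\|_\infty\le Cr^{-d/2}.
\end{equation}

\begin{definition}\label{def:spec}
We say that $D_n$ \emph{converges spectrally} to an elliptic operator $\mathcal L$ if both of the following hold.
\begin{enumerate}
\item[(i)] For $f\in C(\M)$ we have $\|e^{sD_n}f-e^{s\mathcal L}f\|_\infty\to0$, uniformly for bounded $s\ge0$.
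\item[(ii)] Let $O\subset\mathbb C$ be bounded and open, with no eigenvalue of $\mathcal L$ on $\partial O$. For large $n$ the graph Laplacian and $\mathcal L$ have equally many eigenvalues in $O$, counted with algebraic multiplicity. The corresponding sums of generalized eigenspaces have bases $\{u_{n,l}\}$ and $\{u_l\}$ with $\max_{j\le n}|u_{n,l}(X_j)-u_l(X_j)|\to0$.
\end{enumerate}
\end{definition}

\begin{theorem}\label{thm:main}
Let $K$ be admissible and assume~\eqref{eq:band}. The following hold almost surely.
\begin{enumerate}
\item[(a)] If $n\epsilon_n^{d+1}\to c\in(0,\infty]$, then $D_n$ converges spectrally to $\Delta_K+c^{-1}b_K\cdot\nabla$. Moreover, for large $n$, all $u\in C(\M)$ and all $p,p'\in\M$,
\begin{equation}\label{eq:lip}
|u(p)-u(p')|\le C\bigl(\operatorname{dist}(p,p')+\epsilon_n\bigr)\bigl(\|u\|_\infty+\|D_nu\|_\infty\bigr).
\end{equation}
\item[(b)] If $n\epsilon_n^{d+1}\to0$, let $\Psi_s$ be the flow of $b_K$. Then for $f\in C(\M)$,
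\begin{equation*}
\bigl\|\exp(s\,n\epsilon_n^{d+1}D_n)f-f\circ\Psi_s\bigr\|_\infty\to0,
\end{equation*}
uniformly for bounded $s\ge0$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:sym}
Let $K$ be admissible, with every $K(p,\cdot)$ centered by symmetry, and assume only~\eqref{eq:band}. Then almost surely $D_n$ converges spectrally to $\Delta_K$, and~\eqref{eq:lip} holds for large $n$.
\end{theorem}

For $d\ge3$ the order $\log n$ here is optimal. When $n\epsilon^d$ is a small multiple of $\log n$ the graph has isolated vertices, so $0$ is a multiple eigenvalue.

The proofs use two standard results, which we recall.

\begin{theorem}[{\cite[Chapter 1, Theorem 6.1]{EK86}}]\label{thm:kurtz}
Let $\mathcal L_n,\mathcal L$ generate strongly continuous contraction semigroups on a Banach space. Suppose that for every $f$ in a core of $\mathcal L$ there are $f_n\to f$ with $\mathcal L_nf_n\to\mathcal Lf$. Then $e^{s\mathcal L_n}\to e^{s\mathcal L}$ strongly, uniformly for bounded $s$.
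\end{theorem}

\begin{theorem}[{\cite[Chapter 2]{ALL01}}]\label{thm:nu}
Let $\mathcal R$ be compact, and let $\mathcal R_n\to\mathcal R$ strongly with $\|(\mathcal R_n-\mathcal R)\mathcal R_n\|\to0$. Then any compact set avoiding $0$ and the spectrum of $\mathcal R$ eventually avoids the spectrum of $\mathcal R_n$. The spectral projections for a small circle about a nonzero eigenvalue of $\mathcal R$ converge strongly, and eventually have the rank of their limit.
\end{theorem}

The main work takes place in a local model, in which lengths are measured in units of $\epsilon$. Put $N=n\epsilon^d$, and let $Y$ be a Poisson process of intensity $N$ on the torus $\T=\R^d/(n^{100}\mathbb Z)^d$. The large period serves only to make periodicity negligible. We write $y-x$ for the shortest representative of a difference.

Let $J(x,t)\ge0$ be continuous, and let $J_p(t)\ge0$, $p\in\T$, be uniformly Lipschitz in $t$. All of these vanish for $|t|\ge r_0$, where $r_0\ge1$ is fixed. We assume, uniformly in $n$,
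\begin{equation}\label{eq:J}
\begin{gathered}
\int J_p\ge c>0,\qquad\int J_p(t)\,t\,dt=0,\\
|J(x,t)-J_x(t)|\le C\epsilon,\qquad|J_x(t)-J_p(t)|\le C\epsilon|x-p|.
\end{gathered}
\end{equation}
Define
\begin{equation*}
v_zf(x)=J(x,z-x)(f(z)-f(x)),\quad L=\frac1N\sum_{z\in Y}v_z,\quad\bar L=\int_\T v_z\,dz,\quad V=L-\bar L.
\end{equation*}
We treat two cases together. In the \emph{general case} we set $\alpha=\epsilon+1/N$. In the \emph{symmetric case} every $J_p$ is centered by symmetry and we set $\alpha=\epsilon$. Write $\partial_tF(x)=F(x+t)-F(x)$. A bound on $\partial F$ means a bound on $\partial_tF$ for all $|t|\le r_0$.

\begin{theorem}\label{thm:local}
Assume~\eqref{eq:band} and~\eqref{eq:J}. For large $n$ there are events of probability at least $1-n^{-3}$ on which the total jump rates of $L$ lie between two positive constants and the following hold. All error bounds are deterministic and uniform on $\T$.
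\begin{enumerate}
\item[(a)] Let $f(x)=\varphi(\epsilon x)$ with $\varphi\in C_c^2(\R^d)$, and suppose that $\epsilon^{-2}\bar Lf(x)=\psi(\epsilon x)+o(1)$ with $\psi\in C_c(\R^d)$. Then there are continuous $f_n$ with $f_n-f=o(1)$, $\partial(f_n-f)=o(\epsilon)$ and
\begin{equation*}
Lf_n(x)=\bar Lf(x)+N^{-1}b(J_x)\cdot\nabla f(x)+o(\epsilon\alpha).
\end{equation*}
\item[(b)] Suppose $\alpha=O(\epsilon)$. There is $C$ such that for each small $s>0$, all large $n$ and all $u\in C(\T)$,
\begin{equation*}
\|\partial u\|_\infty\le C\bigl(s\epsilon^{-1}\|Lu\|_\infty+s^{-1}\epsilon\|u\|_\infty\bigr).
\end{equation*}
\end{enumerate}
\end{theorem}

This is proved in Sections~\ref{sec:scales}--\ref{sec:correctors}. The elementary properties of $b$ that we need are in Lemma~\ref{lem:b} below.

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:sym}]
Every point of $\M$ has a $C^2$ parametrization $\Phi$, defined on a ball $\B_{4\varrho}\subset\R^d$, that carries Lebesgue measure to $g\,d\mathrm{vol}$. To obtain it, take any chart and replace the first coordinate by a primitive of the density. Cover $\M$ by finitely many sets $\Phi(\B_\varrho)$.

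For one such chart, let $\pi:\R^d\to\overline{\B}_{3\varrho}$ be Lipschitz, equal to the identity on $\B_{3\varrho}$ and zero outside $\B_{4\varrho}$. With $y=\pi(\epsilon x)$ and $|t|\le r_0$, for $r_0$ large, set
\begin{equation*}
J(x,t)=K\bigl(\Phi(y),\epsilon^{-1}\exp_{\Phi(y)}^{-1}\Phi(y+\epsilon t)\bigr),\qquad J_x(t)=K\bigl(\Phi(y),d\Phi(y)t\bigr).
\end{equation*}
Then~\eqref{eq:J} holds, and under the hypothesis of Theorem~\ref{thm:sym} we are in the symmetric case.

Identify $x\in\epsilon^{-1}\B_{4\varrho}$ with $\Phi(\epsilon x)$. A Poisson sample of intensity $ng$ on $\M$ becomes one of intensity $N$, and we complete it to $Y$ with independent points. The sample on $\M$ has exactly $n$ points with probability at least $cn^{-1/2}$. Hence for the i.i.d.\ sample the events of Theorem~\ref{thm:local} fail with probability $O(n^{-5/2})$. By the Borel--Cantelli lemma we may assume that they hold in all charts for large $n$.

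On $\B_{3\varrho}$ we have $\epsilon^{-2}L=D_n$ and $\epsilon^{-2}\bar L=D_\epsilon$. Taylor expansion in normal coordinates and~\eqref{eq:cancel} give $D_\epsilon f\to\Delta_Kf$ uniformly for $f\in C^2$. So Theorem~\ref{thm:local}(a) applies to every $\varphi\in C_c^2(\B_{3\varrho})$.

First apply it to some $\varphi$ equal to $1$ on $\B_{2\varrho}$. Put $\zeta=\Theta(f_n)$, where $\Theta$ is smooth, vanishes on $(-\infty,1/3]$ and equals $1$ on $[2/3,\infty)$. Then $\zeta=1$ on $\B_{2\varrho}$, $\operatorname{supp}\zeta\subset\operatorname{supp}\varphi$, and $\partial\zeta=O(\epsilon)$. Also $L\zeta=\Theta'(f_n)Lf_n+O(\epsilon^2)=O(\epsilon\alpha)$, because $b=0$ in the symmetric case. The product rule for differences gives
\begin{equation}\label{eq:cut}
\|L(\zeta u)-\zeta Lu\|_\infty\le C\epsilon\bigl(\alpha\|u\|_\infty+\|\partial u\|_\infty\bigr),
\end{equation}
where the norms on the right are taken over the chart.

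Now let $f\in C^2$ be supported in $\B_\varrho$, and let $f_n$ be its approximation. Then $L(\zeta f)=\zeta Lf$, so~\eqref{eq:cut} with $u=f_n-f$ gives $L(\zeta f_n)=\zeta Lf_n+o(\epsilon\alpha)$. Using a partition of unity and Lemma~\ref{lem:b}(a), we obtain for every $f\in C^2(\M)$ functions $f_n\to f$ with
\begin{equation}\label{eq:global}
D_nf_n=\Delta_Kf+\frac1{n\epsilon^{d+1}}\,b_K\cdot\nabla f+o(\alpha/\epsilon).
\end{equation}
The limit operators have Lipschitz coefficients, so $C^2(\M)$ is a core for each of them. This follows from Schauder theory in the elliptic cases, and from Friedrichs' mollifier lemma for $b_K\cdot\nabla$. Theorem~\ref{thm:kurtz} now yields every assertion about semigroups, including Theorem~\ref{thm:main}(b).

In the remaining assertions $\alpha=O(\epsilon)$. Let $\operatorname{osc}u$ be the supremum of $|u(p)-u(p')|$ over $\operatorname{dist}(p,p')\le\epsilon$. Applying Theorem~\ref{thm:local}(b) to $\zeta u$ in each chart and using~\eqref{eq:cut}, we find
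\begin{equation*}
\operatorname{osc}u\le Cs\bigl(\epsilon\|D_nu\|_\infty+\epsilon\|u\|_\infty+\operatorname{osc}u\bigr)+Cs^{-1}\epsilon\|u\|_\infty.
\end{equation*}
Fixing a small $s$ and summing along geodesics proves~\eqref{eq:lip}.

Let $\mathcal L$ be the limit operator. The resolvents $\mathcal R_n=(1-D_n)^{-1}$ converge strongly to the compact operator $\mathcal R=(1-\mathcal L)^{-1}$. By~\eqref{eq:lip} they map the unit ball to within $C\epsilon$ of a fixed compact set of Lipschitz functions. Therefore $\|(\mathcal R_n-\mathcal R)\mathcal R_n\|\to0$, and Theorem~\ref{thm:nu} applies.

Finally we pass to the matrix, as in~\cite{vLBB08}. On functions that vanish on the sample, $D_n$ is multiplication by a function that is at most $-c\epsilon^{-2}$. So for bounded $O$ and large $n$, restriction to the sample is an isomorphism between the spectral subspaces of $D_n$ and of the matrix.
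\end{proof}

\begin{lemma}\label{lem:b}
\begin{enumerate}
\item[(a)] For invertible linear $A$ we have $b(J\circ A)=A^{-1}b(J)$. In particular, $b(J)=0$ if $J$ is centered by symmetry.
\item[(b)] We have $|b(J)-b(J')|\le C\|J-J'\|_\infty$, where $C$ depends on the supports, the Lipschitz constants and a lower bound for the masses. Thus $b_K$ is Lipschitz.
\item[(c)] Among the admissible kernels supported in $\{|t|\le r_0\}$, those with $b_K\not\equiv0$ form an open dense set for the Lipschitz norm.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is a change of variables. By~\eqref{eq:qhat} and Plancherel's theorem,
\begin{equation*}
b(J)=(2\pi)^{-d}\int\log(1-\hat q)\,\overline{\widehat{tJ}}\,d\theta.
\end{equation*}
The densities $q$ and $q'$ have the same mass and mean. Hence $(\hat q'-\hat q)/(1-\hat q)$ has norm at most $C\|q'-q\|_\infty$ in $L^2\cap L^\infty$. Expanding the logarithm proves (b), and shows that $b$ is real analytic along segments of kernels.

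For (c) it therefore suffices to find one $J$ with $b(J)\ne0$. Such a $J$ can be rescaled, placed in one tangent space, and interpolated to a radial kernel elsewhere. Let $\phi$ be an even Lipschitz probability density on the unit ball, let $|e|=1$ and $0<a<1/2$, and take
\begin{equation*}
J(t)=q(t)=\tfrac12a^{-d}\phi\bigl((t-e)/a\bigr)+\tfrac12\phi(t+e).
\end{equation*}
Expand $q^{*r}$ binomially. A convolution with $l\ge1$ copies of $\phi(\cdot+e)$ is bounded by $C/l$, so together these terms are at most $C/r$, uniformly in $a$. The remaining term is supported in $\{t\cdot e>0\}$, so it contributes a nonnegative amount to $-b(J)\cdot e$. Keeping it only for $r=1$ gives $-b(J)\cdot e\ge ca^{-d}-C$, which is positive for small $a$.
\end{proof}

\begin{cor}\label{cor:sharp}
Suppose that $b_K\not\equiv0$ and~\eqref{eq:band} holds. If $n\epsilon_n^{d+1}\to\infty$, then almost surely $D_n$ converges spectrally to $\Delta_K$. Otherwise it almost surely does not.
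\end{cor}

\begin{proof}
The first claim is Theorem~\ref{thm:main}(a). For the second, apply that theorem along a subsequence on which $n\epsilon_n^{d+1}\to c<\infty$. If $c>0$, the limiting semigroup has a generator different from $\Delta_K$. If $c=0$, Definition~\ref{def:spec}(i) would force $f\circ\Psi_s=f$ for all $f$ and $s$.
\end{proof}

\begin{remark}
On $\R^d/\mathbb Z^d$, with $g=1$ and $K$ independent of $p$, the limiting eigenvalues at the critical bandwidth are
\begin{equation*}
-2\pi^2\int K(t)(l\cdot t)^2dt+2\pi i\,c^{-1}b_K\cdot l,\qquad l\in\mathbb Z^d.
\end{equation*}
Below the critical bandwidth, on any $\M$, Theorem~\ref{thm:main}(b) shows that every uniform limit of eigenfunctions with bounded eigenvalues is constant on the orbits of $b_K$. So if $b_K\not\equiv0$, no limit of such eigenmaps is an embedding.
\end{remark}

\section{Elimination of small scales}\label{sec:scales}

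From now on we work in the local model. In the symmetric case we must compare each operator with versions of it in which the kernel is frozen, so we set up notation that does this automatically.

A \emph{family} $S$ consists of an operator $S^*$ and of \emph{frozen members} $S^p$, indexed by the integer points $p\in\T$. Each is given by a signed kernel $S(x,dy)$, and algebraic operations are performed member by member. The operators $v_z,L,\bar L,V$ become families when we replace $J(x,t)$ by $J_p(t)$ in the member $p$, keeping the same sample. A single Fourier multiplier is a constant family. When a family is applied to a function we mean $S^*$, except that $S1=0$ refers to all members.

Let $R_j=2^j$ and
\begin{equation*}
\omega_j(x)=R_j^{-d}(1+|x|/R_j)^{-d-3},\qquad\omega_j'(x)=R_j^{-d}(1+|x|/R_j)^{-d-4}.
\end{equation*}
Let $\|S\|_j$ and $[S]_j$ be the least constants such that, for all $x,y,p$,
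\begin{gather*}
|S^*|(x,\B(y,1))\le\|S\|_j\,\omega_j(x-y),\qquad|S^p|(x,\B(y,1))\le\|S\|_j\,\omega_j'(x-y),\\
|S^*-S^p|(x,\B(y,1))\le[S]_j\,\epsilon(R_j+|x-p|)\,\omega_j(x-y).
\end{gather*}
We write $S=O_j(a,a')$ if $\|S\|_j\le Ca$ and $[S]_j\le Ca'$. A family or function is \emph{localized at} $z$ if it vanishes for $x\notin\B(z,r_0)$. A \emph{bump at} $z$ is a function localized at $z$ with Lipschitz constant at most $C$. The first moment of a kernel is $\mom(S)(x)=\int(y-x)S(x,dy)$.

Next we decompose the inverse of $-\bar L$ by scale. Put
\begin{equation*}
\ell_p(\theta)=\int J_p(t)(1-e^{i\theta\cdot t})dt,\qquad|\theta|_p^2=\int J_p(t)(\theta\cdot t)^2dt.
\end{equation*}
Fix a smooth $\chi$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Let $\chi_{0,p}=1$, and $\chi_{j,p}(\theta)=\chi(R_j|\theta|_p)$ for $j\ge1$. These cutoffs respect all linear symmetries of $J_p$.

Choose radial $P,\Pi\in C_c^\infty(\R^d)$, with $P=0$ near the origin, so that the multipliers $P_j=P(R_j\theta)$, $j\ge1$, and $\Pi_j=\Pi(R_j\theta)$, $j\ge0$, satisfy the following for $j\ge1$ and all $p$:
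\begin{itemize}
\item $P_j=1$ on the support of $\chi_{j,p}-\chi_{j+1,p}$;
\item $\Pi_j=1$ on a ball that contains the supports of $P_j$, $\chi_{j,p}$ and $\Pi_{j+1}$.
\end{itemize}
Set $P_0=1$, and fix $j_0$ such that $\Pi_{j+j_0}P_j=0$ for $j\ge1$.

Given symbols $a_p$, let $\Op(a_p)$ be the family whose member $p$ is the multiplier $a_p$, and whose starred member evaluates the multiplier $a_x$ at the point $x$. Define
\begin{gather*}
Q_j=\Op(\chi_{j,p}),\qquad G_j=P_j\Op\Bigl(\frac{\chi_{j,p}-\chi_{j+1,p}}{\ell_p}\Bigr),\\
E_j=Q_j-Q_{j+1}+\bar LG_j,\qquad M_j=E_j+VG_j.
\end{gather*}
Then $G_j=G_jP_j$ and $M_j=M_jP_j$. For $j\ge1$ we also have $G_j=\Pi_jG_j$ and $Q_j=Q_j\Pi_j$. With $G_{<k}=\sum_{j<k}G_j$, the central objects are
\begin{equation*}
U_k=(Q_k-LG_{<k})^{-1}=\Bigl(1-\sum_{j<k}M_j\Bigr)^{-1},\qquad\G_k=G_{<k}U_k,\qquad T_k=\Pi_kU_kV\Pi_k.
\end{equation*}
Whenever the inverses exist, $U_k1=1$ and
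\begin{gather}
L\G_k=Q_kU_k-1,\label{eq:param}\\
U_k-U_j=U_k\sum_{j\le i<k}M_iU_j=U_j\sum_{j\le i<k}M_iU_k,\label{eq:res}\\
U_k'-U_k=U_k'(V'-V)\G_k,\label{eq:sens}
\end{gather}
where the primes refer to a second sample. Thus $\G_k$ inverts $-L$ up to an error at scale $R_k$, and $T_k$ is the effective perturbation at that scale. The inverses will be built from Neumann series, so all these operators preserve real continuous functions.

We record three preliminary lemmas.

\begin{lemma}\label{lem:calc}
Let $S=O_j(a,a')$.
\begin{enumerate}
\item[(a)] If $F=O_i(c,c')$ and $l=\max(i,j)$, then $SF=O_l(ac,ac'+a'c)$. If $F$ is localized at $z$, these bounds hold with $\omega_j(x-z)\omega_i(z-y)$ in place of $\omega_l(x-y)$, and likewise for $\omega'$.
\item[(b)] Always $[S]_j\le2\|S\|_j/(\epsilon R_j)$. If the frozen members vanish, then $\|S\|_j\le Ca'\epsilon R_j$.
\item[(c)] If $S1=0$ and $i\ge j$, then $S\Pi_i=2^{j-i}O_i(a,a')$. If also $|\mom(S^p)|\le Ca'\epsilon R_j^2$ for all $p$, then the same bound holds for $\mom(S^*)$, and $S\Pi_i=4^{j-i}O_i(a+a'\epsilon R_i,a')$.
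\end{enumerate}
\end{lemma}

\begin{proof}
For (a), use $\omega_j*\omega_i\le C\omega_l$ and its analogue for $\omega'$. For the seminorm, write $(SF)^*-(SF)^p=(S^*-S^p)F^*+S^p(F^*-F^p)$ and note that
\begin{equation*}
\omega_j'(x-z)(R_i+|z-p|)\le(R_i+R_j+|x-p|)\,\omega_j(x-z).
\end{equation*}
The first claim in (b) is immediate. The second, and the bound on $\mom(S^*)$ in (c), follow by taking $p$ nearest to $x$.

For the rest of (c), subtract from $\Pi_i(z,y)$ its Taylor polynomial at $z=x$ of degree $l-1$, where $l\in\{1,2\}$. The remainder is at most
\begin{equation*}
C(|z-x|/R_i)^l\omega_i'(x-y)+C1_{|z-x|>R_i}\,\omega_i'(z-y).
\end{equation*}
The second moment of $\omega_j$ is $O(R_j^2)$, and $\omega_j\le C8^{j-i}\omega_i$ outside $\B(0,R_i)$. The same holds for $\omega'$. So the remainder contributes $2^{l(j-i)}O_i(a,a')$. When $l=2$ there is also the term $\mom(S)\cdot\nabla\Pi_i$. Its norm is at most $Ca'\epsilon R_j^2/R_i$, and (b) bounds its seminorm.
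\end{proof}

\begin{lemma}\label{lem:det}
For $1\le R_j\le1/\epsilon$,
\begin{equation*}
Q_j=O_j(1,1),\quad G_j=R_j^2O_j(1,1),\quad\partial G_j=R_jO_j(1,1),\quad E_j=O_j(\epsilon R_j,1).
\end{equation*}
\end{lemma}

\begin{proof}
By the cancellation in~\eqref{eq:J}, the function $R_j^2\ell_p(\theta/R_j)$ and its $\theta$-derivatives are bounded on bounded sets, and are $C\epsilon$-Lipschitz in $p$. By~\eqref{eq:qhat} its real part is at least $c|\theta|^2$ there. For $j\ge1$ the rescaled symbols are therefore bounded and $C\epsilon$-Lipschitz in $C_c^\infty$, which gives the first three bounds.

For $j=0$, write $m_p=\int J_p$ and
\begin{equation*}
\frac1{\ell_p}=\frac1{m_p}+\frac{\hat J_p}{m_p^2}+\frac{\hat J_p^2}{m_p^2\ell_p}.
\end{equation*}
All derivatives of $\hat J_p$ are bounded and $C\epsilon$-Lipschitz in $L^2\cap L^\infty$. After multiplication by $1-\chi_{1,p}$, all derivatives of the last term are therefore bounded and $C\epsilon$-Lipschitz in $L^1$. So the kernel of $G_0^p$ is a point mass plus a bounded, rapidly decreasing function, and both are $C\epsilon$-Lipschitz in $p$.

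Finally $\bar L=O_0(1,1)$, and Lemma~\ref{lem:calc}(c) gives $\bar L\Pi_j=R_j^{-2}O_j(1,1)$. Hence $[E_j]_j\le C$. The frozen members of $E_j$ vanish, so Lemma~\ref{lem:calc}(b) applies.
\end{proof}

Put $\eta=(\log n/N)^{1/2}$, $\delta=\eta^{1/(d+2)}$, and let $\xi$ be $N^{-1}$ times the counting measure of $Y$, minus Lebesgue measure. Divide $\T$ into equal cubes of side comparable to $\delta$. Let $\Omega_0$ be the event that $|\xi(I)|\le\delta|I|$ for each cube $I$. By Chernoff's bound a given cube fails with probability at most $2\exp(-c\eta^{-1}\log n)$. So $\Prob(\Omega_0^c)$ decays faster than any power of $n$.

\begin{lemma}\label{lem:unit}
On $\Omega_0$, for large $n$, the following hold.
\begin{enumerate}
\item[(a)] $V=O_0(1,1)$. If $\partial F=O_j(a,a')$, then $VF$ and $v_zF$ are $O_j(a,a+a')$.
\item[(b)] $M_j=R_jO_j(1,1)$, and $\|M_j\|_j=o(R_j)$ uniformly for $j\ge1$.
\item[(c)] $U_1$ exists and is $O_0(1,1)$. For a bump $F$ at $z$ we have $|(U_1-1)F|\le o(1)\,\omega_0(\cdot-z)$.
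\end{enumerate}
\end{lemma}

\begin{proof}
The measure $|\xi|$ gives bounded mass to unit balls. This proves (a) and the first part of (b). In the remaining smallness estimates we may replace $J(x,t)$ by $J_x(t)$, at a relative cost $O(\epsilon)$.

Summing over the cubes shows that $|\int H\,d\xi|\le C\delta\operatorname{Lip}(H)$ for $H$ supported in a ball of radius $r_0$. This remains true for $H$ with values in a Banach space. It gives $\|VP_j\|_j=o(R_j^{-1})$ for $j\ge1$, and hence the rest of (b).

Call $F$ \emph{regular} if $\|F\|_0\le C$ and $\|\partial_tF\|_0\le C|t|$ for $|t|\le r_0$. Applying the same inequality in total variation gives $\|VF\|_0=o(1)$ for regular $F$. The recentered kernel of $G_0$ depends on the base point in a Lipschitz way, so $G_0F$ is regular when $F$ is. Thus $\|M_0F\|_0=o(1)$ for regular $F$.

Now $V$ is the regular kernel $J_x(y-x)\xi(dy)$ plus a term of norm $o(1)$. So $M_0$ is also regular up to a term of norm $o(1)$, and $\|M_0^2\|_0=o(1)$. Hence $U_1=(1+M_0)(1-M_0^2)^{-1}$ has bounded norm. Its seminorm is bounded because $U_1^*-U_1^p=U_1^p(M_0^*-M_0^p)U_1^*$. Lastly, a bump $F$ times the point mass at $z$ is a regular kernel, and $(U_1-1)F=U_1M_0F$.
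\end{proof}

In the general case the frozen members are no longer needed. We discard them and interpret every seminorm $[\,\cdot\,]_j$ as zero. In both cases we fix a final level $k_*$ and put
\begin{equation*}
\sigma_j=\eta R_j^{1-d/2},\qquad\tau_j=\sigma_j+\alpha R_j,\qquad\kappa=\sum_{j=1}^{k_*}\tau_j.
\end{equation*}
If $R_{k_*}\le1/\epsilon$, then~\eqref{eq:band} gives $\kappa\le2\alpha R_{k_*}+o(1)$. This is the only place where $d=2$ requires the extra logarithms.

\begin{theorem}\label{thm:ind}
There is $\kappa_0>0$ such that if $\kappa\le\kappa_0$ and $n$ is large, there are events $\Omega_0\supset\dots\supset\Omega_{k_*}$ with $\Prob(\Omega_k^c)\le(k+1)n^{-2000d}$ and the following property. On $\Omega_k$, $k\ge1$, the family $U_k$ exists and $T_k=A_k+B_k$, where
\begin{equation}\label{eq:ind}
\begin{gathered}
B_k1=0,\qquad B_k=R_k^{-2}O_k(\tau_k,1),\qquad A_k=R_k^{-2}O_k(\kappa,1),\\
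A_k\Pi_i=R_i^{-2}O_i(\kappa,1)\quad\text{for }k\le i\le k_*.
\end{gathered}
\end{equation}
In the general case $A_k=0$. In the symmetric case $A_k$ is deterministic and its frozen members are Fourier multipliers.
\end{theorem}

\begin{proof}
Suppose that the statement holds at all levels $1\le j<k$, with a constant $C_*$ in~\eqref{eq:ind}. Until the end of Section~\ref{sec:prob}, the symbols $C'$ and $O'$ indicate constants that may depend on $C_*$, while $C$ and $O$ indicate constants that do not. None of them depends on $k$. We choose $\kappa_0$ after $C_*$, so $C'\kappa$ is as small as we wish.

Write $\Omega=\Omega_{k-1}$, and $\E_\Omega$ for expectation conditioned on $\Omega$. Lemma~\ref{lem:fac} shows that $U_k$ exists on $\Omega$. Lemma~\ref{lem:fluct} provides the event $\Omega_k$, on which $T_k-\E_\Omega T_k=R_k^{-2}O_k(\sigma_k,1)$.

In the general case Lemma~\ref{lem:mean} gives $\|\E_\Omega T_k\|_k\le C/(NR_k)\le C\tau_kR_k^{-2}$, and we take $B_k=T_k$. In the symmetric case Lemma~\ref{lem:sym} provides $A_k$. In both cases the resulting constants in~\eqref{eq:ind} are independent of $C_*$. Choosing $C_*$ larger than these closes the induction.
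\end{proof}

The following lemma, and those of Section~\ref{sec:prob}, are proved under the inductive hypothesis above. For a family $F$ put
\begin{equation*}
\tn F=\|F\|_k+\sigma_k[F]_k,\qquad\Lambda(F)=\sum_{1\le j<k}R_j\tn{P_jU_jF}.
\end{equation*}
For a bounded function $F$ we use the same notation, with $\tn F=\|F\|_\infty$.

\begin{lemma}\label{lem:fac}
On $\Omega$ the family $U_k$ exists and
\begin{equation}\label{eq:left}
\tn{\Pi_k(U_k-U_1)}\le C'\kappa,\qquad\tn{\Pi_kU_k}\le C.
\end{equation}
For every family or bounded function $F$,
\begin{gather}
\sum_{1\le j<k}R_j\tn{P_j(U_k-U_j)F}\le C'\kappa\Lambda(F),\label{eq:right}\\
\tn{U_kF}+\tn{\partial\G_kF}\le C\bigl(\tn F+\Lambda(F)\bigr),\qquad\tn{\G_kF}\le C\bigl(\tn F+R_k\Lambda(F)\bigr).\label{eq:green}
\end{gather}
Moreover $\Lambda(V\Pi_k)\le C'\kappa/R_k$ and $\Lambda(F)\le CR_k\tn F$. If $F$ is localized, then $\Lambda(F)\le C\tn F$.
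\end{lemma}

\begin{proof}
We may use~\eqref{eq:left} at the levels $j<k$. For $1\le j<k$ and $j\le i\le k$ put $c_{ji}=\tau_j+\kappa2^{j-i}$. Then $\sum_{j\le i}c_{ji}\le3\kappa$ and $c_{ji}\ge\sigma_k$. By~\eqref{eq:ind} and Lemmas~\ref{lem:calc} and~\ref{lem:det},
\begin{equation}\label{eq:c0}
T_j\Pi_i=(R_jR_i)^{-1}O_i'(c_{ji},1),\qquad\Pi_jU_jE_i=O_i(\epsilon R_i,1).
\end{equation}
Since $\Pi_jU_jM_i=\Pi_jU_jE_i+T_j\Pi_iG_i$, it follows that
\begin{equation}\label{eq:c1}
\Pi_jU_jM_i,\ P_jU_jM_i=(R_i/R_j)\,O_i'(c_{ji},1).
\end{equation}
The frozen members of $\Pi_{j+j_0}A_jG_j$ and $P_jA_j\Pi_{j+j_0}$ vanish, because they are products of multipliers with disjoint supports. So Lemma~\ref{lem:calc}(b) gives the better bounds
\begin{equation}\label{eq:sep}
\Pi_{j+j_0}U_jM_j=O_j'(\tau_j,1),\qquad P_jU_jV\Pi_{j+j_0}=R_j^{-2}O_j'(\tau_j,1).
\end{equation}
Using~\eqref{eq:sep} when the scales differ by more than $j_0$, and~\eqref{eq:c1} otherwise, we get
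\begin{equation}\label{eq:c2}
P_iU_jM_j=O_i'(c_{ji},1),\qquad\Pi_kU_jM_j=O_k'(c_{jk},1).
\end{equation}
In particular $Z_j=(1-P_jU_jM_j)^{-1}=1+O_j'(\kappa,1)$ exists. Since $M_j=M_jP_j$, so does
\begin{equation}\label{eq:wood}
U_{j+1}=U_j+U_jM_jZ_jP_jU_j.
\end{equation}
Taking $j=k-1$ gives $U_k$. For $k=1$ its existence is Lemma~\ref{lem:unit}.

Let $\beta_j=\tn{\Pi_kU_kM_j}$. The first identity in~\eqref{eq:res} and~\eqref{eq:c2} give
\begin{equation*}
\beta_j\le C'c_{jk}+C'\sum_{j\le i<k}\beta_ic_{ji}.
\end{equation*}
Summing over $1\le j<k$ and absorbing the last term gives $\sum\beta_j\le C'\kappa$. Then~\eqref{eq:res} with $j=1$ proves~\eqref{eq:left}.

Let $a_i=R_i\tn{P_iU_kF}$. The second identity in~\eqref{eq:res} and~\eqref{eq:c1} give
\begin{equation*}
R_j\tn{P_j(U_k-U_j)F}\le C'\sum_{j\le i<k}c_{ji}a_i.
\end{equation*}
Summing and absorbing, we obtain $\sum_{i\ge1}a_i\le2\Lambda(F)$ and~\eqref{eq:right}. The bounds~\eqref{eq:green} then follow from Lemmas~\ref{lem:det} and~\ref{lem:unit}, because
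\begin{equation}\label{eq:exp}
U_kF=U_1F+U_1\sum_{1\le i<k}M_iP_iU_kF,\qquad\G_kF=\sum_{0\le i<k}G_iP_iU_kF.
\end{equation}

The bound on $\Lambda(V\Pi_k)$ comes from~\eqref{eq:c0}, and the general bound on $\Lambda(F)$ from~\eqref{eq:left} at the levels $j$. For localized $F$, use Lemma~\ref{lem:calc}(a) and
\begin{equation}\label{eq:peetre}
\omega_j(x-z)\omega_k(z-y)\le CR_j^{-d}\omega_k(x-y)\qquad(j\le k).
\end{equation}
These give $\Lambda(F)\le C\sum_jR_j^{1-d}\tn F$, and the sum converges since $d\ge2$.
\end{proof}

\section{Fluctuations and mean of the effective perturbation}\label{sec:prob}

We need two facts about the Poisson process. The first is Mecke's formula~\cite[Theorem~4.1]{LP17},
\begin{equation*}
\E\sum_{z\in Y}F(Y,z)=N\int\E F(Y\cup\{z\},z)\,dz.
\end{equation*}
The second is the following form of Wu's concentration inequality.

\begin{theorem}[{\cite[Proposition 3.1]{Wu00}}]\label{thm:wu}
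If $|F(Y\cup\{z\})-F(Y)|\le w(z)$ for all $Y$ and $z$, then
\begin{equation*}
\Prob(|F-\E F|>r)\le2\exp\Bigl(-\frac{r^2}{2N\int w^2+2r\|w\|_\infty}\Bigr).
\end{equation*}
\end{theorem}

Our functionals are controlled only on $\Omega$. However,~\eqref{eq:sens} compares any two samples in $\Omega$, however different they are. This allows us to use a Lipschitz extension, as in~\cite{Com15}.

\begin{lemma}\label{lem:fluct}
There is $\Omega_k\subset\Omega$ with $\Prob(\Omega\setminus\Omega_k)\le n^{-2000d}$ on which
\begin{equation*}
\tn{T_k-\E_\Omega T_k}\le C\sigma_kR_k^{-2}.
\end{equation*}
\end{lemma}

\begin{proof}
Write $R=R_k$ and $W=(1+\G_kV)\Pi_k$. Lemma~\ref{lem:fac} with $F=V\Pi_k$ gives $\tn{\partial W}\le C/R$, so $\tn{v_zW}\le C/R$. For $Y,Y'\in\Omega$,~\eqref{eq:sens} gives
\begin{equation*}
T_k'-T_k=\Pi_kU_k'(V'-V)W=\frac1N\sum_{z\in Y\triangle Y'}\pm\,\Pi_kU_k'v_zW.
\end{equation*}
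Since $W=W\Pi_{k-1}$, these kernels have densities, and our bounds apply to the densities pointwise.

Fix $x,y$ and let $F(Y)=T_k^*(x,y)$. By~\eqref{eq:left} and Lemma~\ref{lem:calc}(a),
\begin{equation*}
|F(Y)-F(Y')|\le\sum_{z\in Y\triangle Y'}w(z),\qquad w(z)=\frac C{NR}\,\omega_k(x-z)\omega_k(z-y).
\end{equation*}
The universally measurable function
\begin{equation*}
\tilde F(Y)=\inf_{Y'\in\Omega}\Bigl(F(Y')+\sum_{z\in Y\triangle Y'}w(z)\Bigr)
\end{equation*}
agrees with $F$ on $\Omega$ and satisfies the hypothesis of Theorem~\ref{thm:wu}. We have $\int w\le C\omega_k(x-y)/(NR)$, and~\eqref{eq:peetre} gives $\|w\|_\infty\le C\omega_k(x-y)/(NR^{d+1})$. Let $\nu=\lceil\log n\rceil$. As $\Prob(\Omega)\ge1/2$, integrating the tail bound gives
\begin{align*}
\bigl(\E_\Omega|F-\E_\Omega F|^\nu\bigr)^{1/\nu}&\le4\|\tilde F-\E\tilde F\|_{L^\nu}\\
&\le\frac{C\omega_k(x-y)}R\Bigl(\sqrt{\frac\nu{NR^d}}+\frac\nu{NR^d}\Bigr)\le C\sigma_kR^{-2}\omega_k(x-y).
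\end{align*}
The same argument applies to $T_k^p$ with the weight $\omega_k'$. It applies to $T_k^*-T_k^p$ with the weight $\sigma_k^{-1}\epsilon(R+|x-p|)\omega_k$.

Divide each centered density by $\sigma_kR^{-2}$ times its weight. Raise the quotient to the power $\nu$, integrate over $\T^2$, and sum over all members. The conditional expectation of the result is at most $C^\nu n^{300d}$. Since $n^{1/\nu}\le e$, Markov's inequality shows that all quotients have $L^\nu(\T^2)$ norm at most $C$, except with probability $n^{-2000d}$.

Each centered kernel is unchanged when multiplied on both sides by $\Pi_{k-1}$. The weights vary at most polynomially on the scale $R\ge1$. H\"older's inequality therefore converts the $L^\nu$ bounds into uniform ones.
\end{proof}

We call an error \emph{negligible} if its norm and seminorm are $O(n^{-10})$. Such errors are harmless, since $N\le n$ and $R_k\le\epsilon^{-1}\le n^{1/d}$. A superscript $z$ on $U_l$ or $\Omega$ means that the point $z$ has been added to the sample.

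\begin{lemma}\label{lem:mean}
For $l\in\{1,k\}$, up to a negligible error,
\begin{equation}\label{eq:mecke}
\E_\Omega U_lV=\frac1N\int_\T\E\bigl[1_{\Omega\cap\Omega^z}\,U_l^z\,v_z\,\G_l\,v_z\bigr]dz.
\end{equation}
Consequently $\|\E_\Omega T_k\|_k\le C/(NR_k)$ and $\E_\Omega U_1V=O_0(1/N,1/N)$.
\end{lemma}

\begin{proof}
Taking $F$ to be the identity in Lemma~\ref{lem:fac} gives the crude bound
\begin{equation}\label{eq:crude}
\|U_j\|_j\le CR_j^{d+1}\qquad\text{on }\Omega,\ 1\le j\le k.
\end{equation}
By Mecke's formula,
\begin{equation*}
\E[1_\Omega U_lV]=\int\E\bigl[(1_{\Omega^z}U_l^z-1_\Omega U_l)v_z\bigr]dz.
\end{equation*}
The same formula and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:bad}
\int\Prob\bigl((\Omega\cap\Omega^z)^c\bigr)dz\le C|\T|\,\Prob(\Omega^c)^{1/2}\le n^{-100}.
\end{equation}
On $\Omega\cap\Omega^z$ we have $U_l^z-U_l=N^{-1}U_l^zv_z\G_l$ by~\eqref{eq:sens}. This proves~\eqref{eq:mecke}.

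The family $v_z\Pi_k$ is localized, so Lemma~\ref{lem:fac} gives $\tn{v_z\G_kv_z\Pi_k}\le C/R_k$. This product is again localized at $z$. Multiply it by $\Pi_kU_k^z$, apply~\eqref{eq:left} and Lemma~\ref{lem:calc}(a), and integrate over $z$. This bounds $\E_\Omega T_k$. For $l=1$ the argument is the same, with every factor $O_0(1,1)$.
\end{proof}

This completes the induction in the general case. In the symmetric case $1/N$ may be much larger than $\epsilon$, so we must show that the mean drift cancels at every scale.

\begin{lemma}\label{lem:sym}
In the symmetric case there is a deterministic family $A_k$, with $A_k1=0$, whose frozen members are multipliers and which differs negligibly from $\E_\Omega T_k$. It satisfies
\begin{equation*}
A_k=R_k^{-2}O_k'(\kappa^2,\kappa),\qquad A_k\Pi_i=R_i^{-2}O_i'(\kappa^2,\kappa)\quad(k\le i\le k_*),
\end{equation*}
and, for $u\in C^2(\T)$,
\begin{equation}\label{eq:Au}
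\|A_ku\|_\infty\le C'\kappa\bigl(\epsilon\|\nabla u\|_\infty+\|\nabla^2u\|_\infty\bigr).
\end{equation}
\end{lemma}

\begin{proof}
Let $S_0=U_1V$ and $t_0=\tau_1$. For $1\le j<k$ let $S_j=\Pi_l(U_{j+1}-U_j)V\Pi_l$, where
\begin{equation*}
(l,t_j)=(j+j_0,\tau_j)\ \text{ if }j+j_0<k,\qquad(l,t_j)=(j,\kappa)\ \text{ otherwise.}
\end{equation*}
Then $T_k=\Pi_k\sum_{j<k}S_j\Pi_k$, $S_j1=0$ and $\sum t_j\le C\kappa$. We claim that
\begin{equation}\label{eq:Sj}
\E_\Omega S_j=R_j^{-2}O_j'(t_j^2,t_j).
\end{equation}
For $j=0$ this is Lemma~\ref{lem:mean}, because $1/N\le C\tau_1^2$. For $j\ge1$,~\eqref{eq:wood} gives $S_j=(\Pi_lU_jM_j)Z_j(P_jU_jV\Pi_l)$. The bound then holds for $S_j$ itself on $\Omega$, by~\eqref{eq:sep} when $l=j+j_0$, and by~\eqref{eq:c1} and~\eqref{eq:ind} when $l=j$.

Translating the sample conjugates $S_j^p$ by the same translation. It preserves the law of $Y$, and it changes $\Omega$ by a set of probability at most $2\Prob(\Omega^c)$. Replace each frozen member of $\E_\Omega S_j$ by the average of its conjugates over all translations, and call the result $\bar S_j$. The change is negligible, so $\bar S_j$ satisfies~\eqref{eq:Sj}. Its frozen members are multipliers. We set $A_k=\Pi_k\sum_{j<k}\bar S_j\Pi_k$.

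Suppose for the moment that
\begin{equation}\label{eq:nodrift}
|\mom(\bar S_j^p)|\le n^{-10}.
\end{equation}
Then Lemma~\ref{lem:calc}(c) gives $\bar S_j\Pi_i=R_i^{-2}O_i'(t_j^2+t_j\epsilon R_i,t_j)$. Since $t_j\le\kappa$ and $\epsilon R_i\le\kappa$, summing over $j$ gives the first two bounds. The same lemma gives $|\mom(\bar S_j^*)|\le C't_j\epsilon$, and the second moments of $|\bar S_j^*|$ are at most $C't_j^2$. Taylor's theorem then gives~\eqref{eq:Au}.

It remains to prove~\eqref{eq:nodrift}. We work with the member $p$ and omit it from the notation for operators. By~\eqref{eq:crude}, on $\Omega$ each of the operators $U_j$, $U_j^{-1}$, $V$ and $\Pi_j$, for $1\le j\le k$, satisfies
\begin{equation}\label{eq:tail}
\sup_x\int(1+|x-y|)^2|S|(x,dy)\le Cn^3.
\end{equation}
Put $\phi_0=0$ and $\phi_j=U_j\mom(V)$. Shortest representatives are additive unless a step has length comparable to $n^{100}$. Also $V1=0$, $\Pi_l1=1$ and $\mom(\Pi_l)=0$. Hence $\mom(S_j)=\Pi_l(\phi_{j+1}-\phi_j)+O(n^{-50})$, where $\Pi_l$ is omitted if $j=0$. It suffices to show that $|\E_\Omega\phi_j(x)|\le n^{-50}$ for every $x$. We take $x$ as the origin.

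The linear symmetries of $J_p$ preserve volume and the covariance matrix of $J_p$. So they form a compact group. They preserve an ellipsoid $\mathcal E$ about the origin that lies in the fundamental cube and has all axes comparable to $n^{100}$. Given a symmetry $\Sigma$, let $\iota:\T\to\T$ equal $\Sigma$ on $\mathcal E$ and the identity elsewhere. Then $\iota Y$ has the same law as $Y$.

Suppose that $Y$ and $\iota Y$ both lie in $\Omega$, and put $\tilde\phi=\Sigma\,\phi_j[Y]\circ\iota^{-1}$. Before periodization, the kernels of $Q_j$ and $G_{<j}$ are $\Sigma$-invariant and decrease rapidly on the scale $R_k\le n$. Therefore
\begin{equation*}
U_j^{-1}[\iota Y]\,\tilde\phi-\mom(V[\iota Y])
\end{equation*}
is $O(n^{-100})$ on $\frac12\mathcal E$. By~\eqref{eq:tail} it is $O(n^6)$ everywhere. Apply $U_j[\iota Y]$, evaluate at the origin, and use~\eqref{eq:tail} again. This gives
\begin{equation*}
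|\Sigma\,\phi_j[Y](0)-\phi_j[\iota Y](0)|\le n^{-90}.
\end{equation*}
Taking expectations, $|(\Sigma-1)\E_\Omega\phi_j(0)|\le n^{-50}$. The Haar average of $\Sigma$ is the projection onto the fixed vectors, and so it is zero. Averaging over $\Sigma$ completes the proof.
\end{proof}

\section{The drift and the Lipschitz estimate}\label{sec:correctors}

The induction is now complete, and we stop distinguishing $C'$ from $C$. The event in Theorem~\ref{thm:local} is the intersection of the events $\Omega_{k_*}$, taken over all $k_*$ for which $\kappa\le\kappa_0$. The bounds on the jump rates hold already on $\Omega_0$.

\begin{proof}[Proof of Theorem~\ref{thm:local}(a)]
Choose $k=k_*$ so that $\alpha R_k$ is comparable to $(\eta+\alpha)^{1/2}$. Then
\begin{equation}\label{eq:choice}
k\to\infty,\qquad\kappa\to0,\qquad\epsilon R_k\to0,\qquad\sigma_k=o(\alpha R_k).
\end{equation}
Let $f^\circ=\Pi_{k+1}f$. Then $\Pi_jf^\circ=f^\circ$ for $j\le k$, and $\nabla^l(f^\circ-f)=o(\epsilon^l)$ for $l=0,1,2$. By~\eqref{eq:J} we have $|\bar Lu|\le C(\epsilon\|\nabla u\|_\infty+\|\nabla^2u\|_\infty)$, so $\bar Lf^\circ=\bar Lf+o(\epsilon^2)$. Define
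\begin{equation*}
f_n=f^\circ+\G_kLf^\circ.
\end{equation*}

By~\eqref{eq:ind} and~\eqref{eq:Au}, $\|T_jf^\circ\|_\infty\le C\epsilon\tau_j/R_j+C\kappa\epsilon^2$. By~\eqref{eq:left}, $\|P_jU_j\bar Lf^\circ\|_\infty\le C\epsilon^2$. Hence $\Lambda(Lf^\circ)\le C\kappa\epsilon$. Summing over the cubes that define $\Omega_0$ also gives $Lf^\circ=o(\epsilon)$. So~\eqref{eq:green} yields $\partial(f_n-f)=o(\epsilon)$ and $f_n-f=o(1)$.

By~\eqref{eq:param},
\begin{equation*}
Lf_n=Q_kU_k\bar Lf^\circ+Q_k(T_k-\E_\Omega T_k)f^\circ+Q_k(\E_\Omega T_k)f^\circ.
\end{equation*}
The operator $Q_kU_k$ fixes constants, and its kernel is dominated by $C\omega_k$. Since $\psi$ is uniformly continuous and $\epsilon R_k\to0$, the first term is $\bar Lf+o(\epsilon^2)$. The operator in the second term annihilates constants. So Lemma~\ref{lem:fluct} bounds that term by $C\epsilon\sigma_k/R_k=o(\epsilon\alpha)$.

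In the symmetric case the third term is $o(\epsilon^2)$ by Lemma~\ref{lem:sym}, and $b(J_x)=0$. In the general case it is $N^{-1}b(J_x)\cdot\nabla f+o(\epsilon/N)$ by the next lemma.
\end{proof}

\begin{lemma}\label{lem:drift}
In the general case, with $k$ as in~\eqref{eq:choice},
\begin{equation*}
Q_k(\E_\Omega T_k)f^\circ(x)=\frac\epsilon N\bigl(b(J_x)\cdot\nabla\varphi(\epsilon x)+o(1)\bigr).
\end{equation*}
\end{lemma}

\begin{proof}
We evaluate the integrand in~\eqref{eq:mecke}. First we show that on $\Omega$, for a bump $F$ at $z$,
\begin{align}
\Pi_kU_kF(x)&=\Pi_k(x,z)\int F+o(1)\,\omega_k(x-z),\label{eq:bump1}\\
\partial\G_kF&=\partial G_{<k}F+o(1).\label{eq:bump2}
\end{align}
The first follows from~\eqref{eq:left}, Lemma~\ref{lem:unit}(c) and $R_k\to\infty$. For the second, write
\begin{equation*}
P_j(U_k-1)=P_j(U_k-U_j)+P_j(U_j-U_1)+P_j(U_1-1).
\end{equation*}
Applied to $F$, the last two terms are $o(R_j^{-d})$ uniformly in $j$, by~\eqref{eq:left} and Lemma~\ref{lem:unit}(c). With~\eqref{eq:right} this gives $\sum_{1\le j<k}R_j\|P_j(U_k-1)F\|_\infty=o(1)$. Also $(U_k-1)F=o(1)$, by~\eqref{eq:exp} and Lemma~\ref{lem:unit}(b),(c). Since $\G_k-G_{<k}=\sum_{j<k}G_jP_j(U_k-1)$, we obtain~\eqref{eq:bump2}.

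Fix $z$ and put $e=\nabla\varphi(\epsilon z)$, $m=\int J_z$ and $q=J_z/m$. Up to a localized error $o(1)$, the function $\epsilon^{-1}v_zf^\circ$ equals the bump
\begin{equation*}
F(x)=J_z(z-x)\,e\cdot(z-x).
\end{equation*}
On $\R^d$ let $\mathsf Pu(x)=\int q(t)u(x+t)dt$, so that $m(1-\mathsf P)$ is the multiplier $\ell_z$. The identity $q^{*(r-1)}*(tq)=r^{-1}t\,q^{*r}$ gives
\begin{equation*}
h(x):=\frac1m\sum_{r\ge0}\mathsf P^rF(x)=e\cdot(z-x)\sum_{r\ge1}\frac{q^{*r}(z-x)}r.
\end{equation*}
Since $\int F=0$, we have $|\hat F(\theta)|\le C|\theta|$. Together with~\eqref{eq:qhat} and $d\ge2$, this allows us to sum the series on the Fourier side. It shows that $h$ is obtained from $F$ by the multiplier $1/\ell_z$, and that $|\hat h(\theta)|\le C/|\theta|$ near the origin.

For fixed $l$, freezing the symbols at $z$ therefore gives $G_{<l}F=h+O(R_l^{1-d})+o(1)$ on $\B(z,2r_0)$. The remaining scales satisfy $\sum_{l\le j<k}\|\partial G_jF\|_\infty\le CR_l^{1-d}$. Let $n\to\infty$ and then $l\to\infty$. Using~\eqref{eq:bump2}, and Lemma~\ref{lem:fac} for the localized error, we conclude that $\epsilon^{-1}v_z\G_kv_zf^\circ$ equals
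\begin{equation*}
H_z(x)=J_z(z-x)\bigl(h(z)-h(x)\bigr)
\end{equation*}
up to a localized error $o(1)$, uniformly in $z$.

The function $H_z$ is a bump, because $\|\nabla q^{*r}\|_\infty\le C/r$. Since $h(z)=0$,
\begin{equation*}
\int H_z=-\sum_{r\ge1}\frac1r\int(e\cdot t)\,J_z(t)\,q^{*r}(t)\,dt=b(J_z)\cdot e.
\end{equation*}
Insert this in~\eqref{eq:mecke}, apply~\eqref{eq:bump1} to the sample $Y\cup\{z\}$, and use~\eqref{eq:bad}. We obtain
\begin{equation*}
(\E_\Omega T_k)f^\circ(x)=\frac\epsilon N\Bigl(\int\Pi_k(x,z)\,b(J_z)\cdot\nabla\varphi(\epsilon z)\,dz+o(1)\Bigr).
\end{equation*}
By Lemma~\ref{lem:b}(b), the function $b(J_z)\cdot\nabla\varphi(\epsilon z)$ is $C\epsilon$-Lipschitz. Applying $\Pi_k$ and $Q_k$ changes it by $O(\epsilon R_k)=o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}(b)]
Choose $k=k_*$ with $s/2<\epsilon R_k\le s$, and write $R=R_k$. Since $\alpha=O(\epsilon)$, we have $\kappa\le Cs+o(1)$. Let $\lambda=\gamma R^{-2}$, where $\gamma\in(0,1)$ will be fixed below, and let $\Gamma=\Op(\chi_{k,p}/(\lambda+\ell_p))$. The proof of Lemma~\ref{lem:det} gives, in the operator norm on bounded functions,
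\begin{equation*}
\|\Gamma\|\le C_\gamma R^2,\qquad\|(\lambda-\bar L)\Pi_k\Gamma-Q_k\|\le C_\gamma\epsilon R.
\end{equation*}
For $\|F\|_\infty\le1$ put
\begin{equation*}
h=\Pi_k\Gamma\Pi_kU_kF,\qquad\mathcal RF=\G_kF+h+\G_kVh.
\end{equation*}
Two applications of~\eqref{eq:param} give
\begin{equation*}
(\lambda-L)\mathcal RF-F=\lambda\G_kF+\lambda\G_kVh-Q_kU_kVh+O(C_\gamma\epsilon R).
\end{equation*}
Lemma~\ref{lem:fac} and~\eqref{eq:ind} give
\begin{equation*}
\Lambda(F)\le CR,\quad\|Vh\|_\infty\le C_\gamma R,\quad\Lambda(Vh)\le C_\gamma\kappa R,\quad\|Q_kU_kVh\|_\infty\le C_\gamma\kappa.
\end{equation*}
So by~\eqref{eq:green},
\begin{equation*}
\|(\lambda-L)\mathcal R-1\|\le C\gamma+C_\gamma(\kappa+R^{-1}),\qquad\|\partial\mathcal R\|\le C_\gamma R.
\end{equation*}
Fix $\gamma$ with $C\gamma\le1/4$. For small $s$ and large $n$ the first norm is at most $1/2$.

The operator $\lambda-L$ is invertible because $L$ is a Markov generator. Hence $(\lambda-L)^{-1}=\mathcal R\,((\lambda-L)\mathcal R)^{-1}$, and for every $u$,
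\begin{equation*}
\|\partial u\|_\infty\le CR\,\|(\lambda-L)u\|_\infty\le C\bigl(R\|Lu\|_\infty+R^{-1}\|u\|_\infty\bigr).
\end{equation*}
As $R$ is comparable to $s/\epsilon$, this is the required estimate.
\end{proof}

\end{document}
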